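# The Fairest Partition: from Two Groups to Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Kernel K-Means (FKKM) rests on the claim that minimizing its regularization term maximizes fairness. The known proof needs a perfectly fair partition, which most group sizes do not allow. We ask what the fairest partition is in that case, and whether the regularization term finds it. For two protected groups, Euclid's algorithm gives a partition with at most three kinds of clusters. It is optimal at once for the usual worst-cluster fairness metrics and for every convex penalty on the group proportions, so the claim always holds. For three groups the claim is false: every minimizer can have fairness 0 when fairness arbitrarily close to 1 is attainable. For many disjoint groups, maximizing fairness and minimizing the regularization term are both strongly NP-hard, although neither involves any distances. Finally, we give an additive guarantee that holds for any number of groups at every local optimum of FKKM.

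## 1 Introduction

Group fairness asks each cluster to contain the protected groups in about the same proportions as the whole data set [2, 3]. Zhou, Li and Du [12] pursue this goal by adding a regularization term to kernel k-means. Their Theorem 1 states that minimizing this term gives the maximum of fairness.

Their proof uses the equality case of the Cauchy-Schwarz inequality, which is attained only by a perfectly fair partition. With $c$ nonempty clusters, such a partition exists only if the greatest common divisor of the group sizes is at least $c$. Among all choices of $t\ge2$ group sizes from $\{1,\dots,N\}$, at most a fraction $\sum_{g\ge c}g^{-t}$ have this property. Thus a basic question remains. *How fair can a partition into $c$ clusters be, and does the regularization term select the fairest one?*

We answer it with the following results.

- For two groups, we compute the group counts of a fairest partition in $O(\log n)$ arithmetic operations. They are the only counts that minimize the regularization term (Theorem 1).
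- For three groups and every $c\ge2$, all minimizers can have fairness 0 while the maximum tends to 1 (Theorem 2).
- For many disjoint groups, both optimization problems are strongly NP-hard (Theorems 3 and 4). Unlike the hardness results in [3, 5], these need no clustering cost.
- Every local optimum of FKKM has nearly correct proportions in its large clusters when the regularization weight is large (Theorem 5).

## 2 Related Work and Preliminaries

Matrices and vectors are set in bold. We write $|\mathbf z|$ for the sum of the entries of $\mathbf z$, $\|\mathbf z\|$ for its Euclidean norm, and $\mathbf e_i$ for a standard basis vector.

### 2.1 Fair Kernel K-means

There are $n$ instances in $t$ disjoint protected groups, with positive sizes $\mathbf a=(a_1,\dots,a_t)$ and proportions $\boldsymbol\eta=\mathbf a/n$. Let $\mathbf G$ and $\mathbf Y$ be the indicator matrices of the groups and of the $c$ clusters, where $2\le c\le n$. FKKM [12] minimizes $\mathcal L+\lambda R$. Here $\mathcal L\in[0,\mathrm{Tr}(\mathbf K)]$ is the kernel k-means loss for the kernel $\mathbf K$, and

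$$R=\mathrm{Tr}\left(\mathbf Y^T\mathbf G\mathbf G^T\mathbf Y(\mathbf Y^T\mathbf Y)^{-1}\right)=\sum_{k=1}^c\frac{\|\mathbf z_k\|^2}{s_k}.\tag{1}$$

The *composition* $\mathbf z_k=(z_{1k},\dots,z_{tk})$ counts the members of each group in cluster $k$, and $s_k=|\mathbf z_k|$. Since Eq.(1) inverts $\mathbf Y^T\mathbf Y$, **a partition always means exactly $c$ nonempty clusters**. With $x_k=s_k/n$, expanding the squares gives

$$E:=nR-\|\mathbf a\|^2=\sum_{k=1}^c\frac{\|\mathbf z_k-x_k\mathbf a\|^2}{x_k}.\tag{2}$$

The quantity $n-R$ is the k-means loss of the rows of $\mathbf G$. Minimizing $R$ is therefore anticlustering [9] on one categorical variable, with free cluster sizes.

### 2.2 Fair Clustering

**Definition 1** *(Fairness [2, 12]).* Let $p_{ik}=z_{ik}/s_k$. The fairness of a partition is the minimum of $\min(p_{ik}/\eta_i,\ \eta_i/p_{ik})$ over all $i$ and $k$. It is 0 if some $p_{ik}=0$.

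**Remark 1** We have $p_{ik}/\eta_i=z_{ik}/(a_ix_k)$, so fairness 1 is equivalent to $E=0$. It requires every $\mathbf z_k$ to be a positive integer multiple of $\mathbf a/\gcd(\mathbf a)$. This is possible exactly when $\gcd(\mathbf a)\ge c$.

Chierichetti et al. [3] decompose two groups into small fair sets for a given balance target, and prove that doing so at minimum cost is NP-hard. Bera et al. [2] and Bercea et al. [1] allow a small additive violation. Dickerson et al. [4] split a cluster into several nonempty ones while increasing that violation by at most 2.

Two works are closest to our question. Esmaeili et al. [5] maximize fairness under a cost bound and prove this NP-hard. Their reductions need a tight cost bound. They allow fewer than $c$ clusters, so without the bound a single cluster is optimal. Mantuano et al. [8] require nonempty clusters and observe that the balance of the whole data set may then be unattainable. They replace it by a nearby value that is guaranteed to be feasible. Our Theorem 1 gives the exact maximum for two groups.

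Our problem also resembles simultaneous Diophantine approximation, which Lagarias [7] proved NP-hard for numbers written in binary. Here the numbers count instances, so we need reductions in which they are polynomially bounded.

## 3 Methodology

### 3.1 The Euclid Partition

Let $t=2$ and $\gcd(a_1,a_2)<c$. We follow the classical Stern-Brocot descent [6], and stop at a point determined by $c$. Start with

$$\mathbf u=(1,0),\qquad \mathbf v=(0,1),\qquad (\mu,\nu)=(a_1,a_2).$$

While $\max(\mu,\nu)\ge c$, do the following. If $\mu>\nu$, replace $(\mu,\mathbf v)$ by $(\mu-\nu,\mathbf u+\mathbf v)$. Otherwise, replace $(\nu,\mathbf u)$ by $(\nu-\mu,\mathbf u+\mathbf v)$.

Each step preserves $\gcd(\mu,\nu)<c$, so $\mu\ne\nu$ whenever a step is taken. The new value of $\mu+\nu$ is the old value of $\max(\mu,\nu)$. Hence the procedure stops with

$$\mathbf a=\mu\mathbf u+\nu\mathbf v,\qquad\det(\mathbf u,\mathbf v)=1,\qquad1\le\mu,\nu<c\le\mu+\nu.\tag{3}$$

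**Definition 2** A *Euclid partition* has $c-\nu$ clusters of composition $\mathbf u$, $c-\mu$ clusters of composition $\mathbf v$, and $\mu+\nu-c$ clusters of composition $\mathbf u+\mathbf v$.

By Eq.(3), these are $c$ compositions that sum to $\mathbf a$. Appendix A gives the pseudo-code. Write $p(\mathbf z)=z_1/|\mathbf z|$ for the proportion of the first group.

**Theorem 1** *Let $t=2$ and $\gcd(a_1,a_2)<c$. Among all partitions, a Euclid partition*

*(i) maximizes $\min_k\psi(p(\mathbf z_k))$ for every quasi-concave $\psi:[0,1]\to\mathbb R$, and*

*(ii) minimizes $\sum_ks_k\,\varphi(p(\mathbf z_k))$ for every convex $\varphi:[0,1]\to\mathbb R$. If $\varphi$ is strictly convex, the Euclid partitions are the only minimizers.*

**Proof 1** Since $\det(\mathbf u,\mathbf v)=1$, every composition can be written as $\mathbf z=\alpha\mathbf u+\beta\mathbf v$ with integers $\alpha,\beta$, possibly negative. Over the clusters of any partition, these coefficients sum to $\mu$ and $\nu$. Moreover,

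$$p(\mathbf u)-p(\mathbf z)=\frac{\beta}{|\mathbf u||\mathbf z|},\qquad p(\mathbf z)-p(\mathbf v)=\frac{\alpha}{|\mathbf v||\mathbf z|}.$$

(i) Take any partition. As $\nu<c$, some cluster has $\beta\le0$, and hence proportion at least $p(\mathbf u)$. As $\mu<c$, some cluster has proportion at most $p(\mathbf v)$. All proportions in a Euclid partition lie in $[p(\mathbf v),p(\mathbf u)]$, and so between these two. Quasi-concavity gives (i).

(ii) Put $f(\mathbf z)=|\mathbf z|\varphi(p(\mathbf z))$. Subtracting an affine function from $\varphi$ changes the objective by a constant, so we may assume $f(\mathbf u)=f(\mathbf v)=0$. Then $f(\mathbf u+\mathbf v)=-\kappa$ with $\kappa\ge0$.

A convex function lies on or above a secant line outside the open interval between its two nodes. The secants through $\mathbf u,\mathbf u+\mathbf v$ and through $\mathbf v,\mathbf u+\mathbf v$ give

$$f(\mathbf z)\ge-\kappa\beta\ \text{ unless }0<\beta<\alpha,\qquad f(\mathbf z)\ge-\kappa\alpha\ \text{ unless }0<\alpha<\beta.\tag{4}$$

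We claim that every composition satisfies

$$f(\mathbf z)\ge\kappa(1-\alpha-\beta).\tag{5}$$

By symmetry, assume $\alpha\le\beta$. Then $\beta\ge1$, because $|\mathbf z|>0$. If $\alpha\ge1$, the first bound in Eq.(4) implies Eq.(5). If $\alpha\le0$, the second one does.

Summing Eq.(5) over the clusters gives the lower bound $\kappa(c-\mu-\nu)$. A Euclid partition attains it, because Eq.(5) is an equality at $\mathbf u$, $\mathbf v$ and $\mathbf u+\mathbf v$.

Now let $\varphi$ be strictly convex. Then $\kappa>0$, and each bound in Eq.(4) is strict unless $\mathbf z$ is parallel to one of its nodes. In the first case above, equality in Eq.(5) forces $\alpha=\beta=1$. In the second, it forces $(\alpha,\beta)=(0,1)$. Thus a minimizer uses only $\mathbf u$, $\mathbf v$ and $\mathbf u+\mathbf v$. Their multiplicities are determined by $\mu$, $\nu$ and $c$. ∎

**Remark 2** The fairness of a cluster in Definition 1 is a minimum of monotone functions of $p$, so it is quasi-concave. Part (i) also covers balance and normalized entropy, the metrics Bal and MNCE in [12]. Part (ii) covers the mutual information between groups and clusters. It also covers $R$, for which $\varphi(p)=p^2+(1-p)^2$.

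### 3.2 Fair Kernel K-means with Two Groups

**Corollary 1** *For two groups of any sizes, every minimizer of $R$ has maximum fairness. If $\gcd(a_1,a_2)<c$ and $\lambda>n^4\,\mathrm{Tr}(\mathbf K)$, every global optimum of FKKM is a Euclid partition.*

**Proof 2** The first claim follows from Remark 1 if $\gcd(a_1,a_2)\ge c$, and from Theorem 1 otherwise. For the second, take $f(\mathbf z)=\|\mathbf z\|^2/|\mathbf z|$. The slack in Eq.(5) equals

$$f(\mathbf z)-(1-\beta)f(\mathbf u)-(1-\alpha)f(\mathbf v)-(\alpha+\beta-1)f(\mathbf u+\mathbf v),$$

since this expression is unaffected by the normalization in Proof 1. Its four terms are fractions with denominators at most $n$, so a positive slack is at least $n^{-4}$. Any other partition therefore increases $\lambda R$ by more than $\mathrm{Tr}(\mathbf K)$, while it decreases $\mathcal L$ by at most $\mathrm{Tr}(\mathbf K)$. ∎

## 4 Theoretical Analysis

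We now turn to more groups. A third group is enough to make Corollary 1 fail by nearly the whole range of the fairness measure.

**Theorem 2** *Let $c\ge2$, let $h\ge9c^3$ be an integer, and let $\mathbf a=(c,\ ch,\ ch+1)$. Every minimizer of $R$ has fairness 0, while some partition has fairness at least $h/(h+1)$.*

**Proof 3** Take $c-1$ clusters $(1,h,h)$ and one cluster $(1,h,h+1)$. Within each cluster, the three numbers $z_{ik}/a_i$ differ by a factor of at most $1+1/h$, and $x_k$ is a weighted average of them. This gives the stated fairness.

Next, take $c-1$ clusters $(0,1,1)$ and put all remaining instances in the last cluster. Each small cluster has $\mathbf z_k-x_k\mathbf a=(-2c,\ c+1,\ c-1)/n$. By Eq.(2),

$$E=\frac{(c-1)(3c^2+1)}{n-2c+2}\le\frac{3c^2}{h}\le\frac1{3c}.$$

Finally, consider any partition with positive fairness. Each cluster has exactly one member of the first group. The smallest cluster has $x_k\le1/c\le1/2$. The last two entries of its vector $\mathbf z_k-x_k\mathbf a$ differ by an integer minus $x_k$, and hence by at least $x_k$ in absolute value. Therefore

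$$E\ge c\left((1-cx_k)^2+\frac{x_k^2}2\right)\ge\frac{c}{2c^2+1}>\frac1{3c}.$$

Such a partition is not a minimizer. ∎

Both optima can be computed in polynomial time if $t$ or $c$ is fixed. For fixed $t$, use dynamic programming over partial sums of compositions. For fixed $c$, enumerate the cluster sizes and solve a flow problem with bounds or convex costs. The next two theorems show that this breaks down when both grow. The input is only $\mathbf a$, $c$ and a threshold, and $\mathbf a$ is written in unary.

**Theorem 3** *It is NP-complete to decide whether some partition has fairness at least a given rational number.*

**Proof 4** See Appendix B.

**Theorem 4** *It is NP-complete to decide whether some partition has $R$ at most a given rational number.*

**Proof 5** See Appendix C.

**Remark 3** By Theorem 4, FKKM is NP-hard even when all data points coincide. By Theorem 3, unless P = NP, no regularization term that can be minimized in polynomial time always selects a fairest partition.

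An additive guarantee survives, and it applies to the algorithm that FKKM actually runs. Call a partition *locally optimal* if moving one instance, without emptying a cluster, cannot decrease $\mathcal L+\lambda R$. The row-by-row method of [12] converges to such a partition. Let $D^2=\max_{j,l}(K_{jj}+K_{ll}-2K_{jl})$.

**Theorem 5** *For any number of groups and any $\lambda>0$, every locally optimal partition satisfies*

$$|p_{ik}-\eta_i|\le\frac{D^2}{\lambda}+\frac2{s_k}+\frac{2c}n\qquad\text{for all }i,k.$$

**Proof 6** Let $\mathbf p_k=\mathbf z_k/s_k$. Suppose that $z_{ik}\ge1$ and $s_k\ge2$, and move a member of group $i$ from cluster $k$ to cluster $l$. We apply Hartigan's update formula for the k-means loss [10] to both $\mathcal L$ and $n-R$. It shows that $\mathcal L$ increases by at most $D^2$, and that $R$ changes by

$$\frac{s_k}{s_k-1}\|\mathbf e_i-\mathbf p_k\|^2-\frac{s_l}{s_l+1}\|\mathbf e_i-\mathbf p_l\|^2.$$

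By local optimality, this change is at least $-D^2/\lambda$. Also, $\|\mathbf e_i-\mathbf p_l\|^2\le2$ and $\|\mathbf e_i-\mathbf p_k\|^2\le2(1-p_{ik})^2\le2(1-1/s_k)$. Hence

$$\|\mathbf e_i-\mathbf p_l\|^2-\|\mathbf e_i-\mathbf p_k\|^2\le\epsilon_{kl}:=\frac{D^2}\lambda+\frac2{s_k}+\frac2{s_l}.\tag{6}$$

This also holds when $s_k=1$, since the left side is at most 2.

If $\mathbf p_k\ne\mathbf p_l$, choose $i$ to maximize $p_{ik}-p_{il}$ and $j$ to maximize $p_{jl}-p_{jk}$. Both maxima are positive, so Eq.(6) applies to $(i,k,l)$ and to $(j,l,k)$. Adding the two inequalities gives

$$(p_{ik}-p_{il})+(p_{jl}-p_{jk})\le\epsilon_{kl}.$$

Thus $\|\mathbf p_k-\mathbf p_l\|_\infty\le\epsilon_{kl}$. Since $\boldsymbol\eta=\sum_lx_l\mathbf p_l$, averaging over $l$ with weights $x_l$ proves the theorem. ∎

## 5 Examples

The following values are direct calculations.

**MNIST-USPS.** The data set in [12] has $\mathbf a=(2000,1800)$ and $c=10$, so perfect fairness is possible. Remove one USPS image. A Euclid partition then has nine clusters $(199,179)$ and one cluster $(209,188)$, and the maximum fairness is $1-9/714212\approx1-1.3\times10^{-5}$. Splitting each group as evenly as possible gives about $1-2.6\times10^{-3}$.

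**Three compositions.** For $\mathbf a=(13,8)$ and $c=4$, the minimizers of $R$ have clusters $(2,1)$, $(3,2)$, $(3,2)$ and $(5,3)$.

**One extra instance.** Let $b\ge c$. For $\mathbf a=(b,b)$, any even cluster sizes allow perfect fairness. For $\mathbf a=(b+1,b)$, a Euclid partition has $c-1$ clusters $(1,1)$ and one cluster containing everyone else. By Corollary 1, every global optimum of FKKM has this shape for large $\lambda$, whatever the kernel is.

## 6 Conclusion

Minimizing the FKKM regularization term always maximizes fairness for two groups, and Euclid's algorithm describes the minimizers. For three groups the two objectives can disagree completely. For many groups both are strongly NP-hard, although every local optimum of FKKM still has an additive guarantee.

These results have limitations. The hardness concerns exact optima, and the gaps in our reductions are inverse polynomial. The example in Theorem 2 uses a group with only $c$ members. We have not determined whether the minimum of $E$ can be approximated within a constant factor.

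## A Pseudo-code of the Euclid Partition

Algorithm 1 merges consecutive subtractions of the same kind. Like Euclid's algorithm, it takes $O(\log n)$ iterations.

**Algorithm 1** Euclid Partition

**Input:** $a_1,a_2,c$ with $\gcd(a_1,a_2)<c\le a_1+a_2$.

1. Set $\mathbf u=(1,0)$, $\mathbf v=(0,1)$, $\mu=a_1$, $\nu=a_2$.
2. While $\max(\mu,\nu)\ge c$:
   - If $\mu>\nu$, set $j=\lceil(\mu-\max(\nu,c-1))/\nu\rceil$, $\mu\leftarrow\mu-j\nu$, $\mathbf v\leftarrow\mathbf v+j\mathbf u$.
   - Otherwise, set $j=\lceil(\nu-\max(\mu,c-1))/\mu\rceil$, $\nu\leftarrow\nu-j\mu$, $\mathbf u\leftarrow\mathbf u+j\mathbf v$.

**Output:** $\mathbf u$, $\mathbf v$, $\mathbf u+\mathbf v$ with multiplicities $c-\nu$, $c-\mu$, $\mu+\nu-c$.

## B Proof of Theorem 3

The problems in Theorems 3 and 4 are in NP, since a partition is a certificate. Both reductions use the following sequence.

**Lemma 1** *Let $d_v=3h^3v+v^2$ for $v=1,\dots,h$. If $u,v,w$ are distinct, then $d_v-d_u$ does not divide $d_w-d_u$.*

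**Proof 7** Suppose $d_w-d_u=j(d_v-d_u)$. Since $|d_w-d_u|\le3h^4$ and $|d_v-d_u|\ge3h^3$, we have $|j|\le h$. Thus

$$3h^3\,|(w-u)-j(v-u)|=|j(v^2-u^2)-(w^2-u^2)|\le(h+1)h^2<3h^3.$$

Both absolute values therefore vanish. Dividing the resulting equations gives $w+u=v+u$, a contradiction. ∎

We pass through an intermediate problem, *Floor Cover*. Its input is an integer $T\ge1$ and pairs $(\theta_i,r_i)$, where $\theta_i\in(0,1)$ is rational and $r_i\ge0$ is an integer. All numbers, including denominators, are in unary. The question is whether some finite list of positive integers $m_k$ satisfies

$$\sum_k(m_k-1)=T,\qquad\sum_k\lfloor\theta_im_k\rfloor\ge r_i\quad\text{for all }i.\tag{7}$$

**Lemma 2** *Floor Cover is NP-hard.*

**Proof 8** We reduce from Vertex Cover, with vertices $1,\dots,h$ and cover size $1\le q\le h$. Put

$$S=(q+1)(d_h+1),\quad M=S^2,\quad b_v=M+(q+1)d_v,\quad T=q+\sum_v(b_v-1).$$

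First, include the pair $(1-\frac1{2M},\,T)$. Since $\lfloor(1-\frac1{2M})m\rfloor=m-\lceil\frac m{2M}\rceil$, it says exactly that all entries are at most $2M$.

Second, for each vertex $v$ include $(1/b_v,\ h-v+1)$. Since $b_v>M$, it says that at least $h-v+1$ entries are at least $b_v$. Hence the $h$ largest entries, in increasing order, are $b_v+\sigma_v$ with $\sigma_v\ge0$. The value of $T$ forces $\sum_v\sigma_v\le q$, and it forces all other entries to be at most $q+1$.

Third, for each edge $uv$ with $u<v$, put $L=b_v-b_u$ and include

$$\theta=\frac{\lceil(b_u+1)/L\rceil}{b_u+1},\qquad r=1+\sum_w\lfloor\theta b_w\rfloor.$$

We have $0\le\theta-1/L<1/M$. In particular $\theta<2/L<1/(q+1)$, so the small entries contribute nothing.

Consider $m=b_w+\sigma$ with $0\le\sigma\le q$, and let $j=m-b_u-1$. Then $|j|\le S$, so $\theta j$ differs from $j/L$ by less than $1/L$. The difference is nonnegative if $j\ge0$. Therefore, unless $j$ is a negative multiple of $L$,

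$$\lfloor\theta m\rfloor=\theta(b_u+1)+\lfloor j/L\rfloor.$$

If $w\ne u,v$, then $b_w-b_u$ is at distance at least $q+1$ from $L\mathbb Z$ by Lemma 1. So $j$ never meets $L\mathbb Z$, and the floor does not depend on $\sigma$. If $w=u$ or $w=v$, then $j=\sigma-1$ or $j=L+\sigma-1$. In these cases the floor is one larger for $\sigma\ge1$ than for $\sigma=0$. The edge constraint thus says exactly that $\sigma_u\ge1$ or $\sigma_v\ge1$.

A solution of Eq.(7) now gives the cover $\{v:\sigma_v\ge1\}$, of size at most $q$. Conversely, take a cover of size exactly $q$. The list with $b_v+1$ for its vertices and $b_v$ for the others solves Eq.(7). ∎

**Construction.** Take an instance of Floor Cover. We may assume that all $r_i\le T$, since $\lfloor\theta_im\rfloor\le m-1$. Let $N$ be the largest denominator of the $\theta_i$, and set

$$H=9N(T+1),\quad F=1+\frac1H,\quad\delta=F^2-1,\quad A=H^2T,\quad c=A-T.$$

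Since $2/H\le\delta\le3/H$, there are integers $1\le B_i\le H$ with

$$\theta_i+3/H\le\delta B_i\le\theta_i+6/H.\tag{8}$$

Create a *marker* group of size $A$, and a group of size $a_i=AB_i+r_i$ for each pair. Let $n'$ be the total size of these groups. Add a *filler* group that brings the total to $n=2(H^2+1)An'$. All sizes are polynomially bounded. We show that fairness at least $1/F$ is attainable if and only if Eq.(7) is solvable.

**From a partition to a list.** Let $m_k$ be the number of markers in cluster $k$. Positive fairness gives $m_k\ge1$. Also $\sum_k(m_k-1)=A-c=T$, so $m_k\le T+1$. Fairness gives $z_{ik}/a_i\le Fx_k\le F^2m_k/A$. By Eq.(8),

$$z_{ik}-B_im_k\le\left(\delta B_i+\frac{F^2r_i}A\right)m_k<\left(\theta_i+\frac9H\right)m_k\le\theta_im_k+\frac1N.$$

The left side is an integer and $\theta_i$ has denominator at most $N$. So the left side is at most $\lfloor\theta_im_k\rfloor$. Summing over $k$ gives Eq.(7).

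**From a list to a partition.** Call an entry *large* if it is at least 2. There are at most $T$ large entries, and their sum $m_*$ is at most $2T$. Add or delete entries equal to 1 until the list has length $c$, so that it sums to $A$.

Choose integers $0\le y_{ik}\le\lfloor\theta_im_k\rfloor$ with $\sum_ky_{ik}=r_i$. Give cluster $k$ exactly $m_k$ markers and $z_{ik}=B_im_k+y_{ik}$ members of group $i$. Define

$$\gamma_{ik}=\frac{z_{ik}/a_i}{m_k/A}=\frac{B_i+y_{ik}/m_k}{B_i+r_i/A},\qquad\omega=\frac{H^2}{H^2+1}\ge\frac1F.$$

Using $r_i/A\le H^{-2}$ and Eq.(8), we obtain

$$\omega\le\gamma_{ik}\le1+\theta_i/B_i\le F^2-3/H^2\le F^2\omega.\tag{9}$$

If $m_k=1$, then $y_{ik}=0$ and so $\gamma_{ik}\le1$. The corresponding ratio for the markers is 1, which also lies in $[\omega,F^2\omega]$.

Next we choose the cluster sizes. Let

$$\epsilon=\frac{F\omega-1}2=\frac{H-1}{2(H^2+1)}\le\frac1{2H}.$$

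Set $\xi_k=1+2\epsilon$ for the large entries, $\xi_k=1-\epsilon$ for $2m_*$ of the $A-m_*$ other entries, and $\xi_k=1$ for the rest. The numbers $x_k=\xi_km_k/A$ sum to 1, and every $nx_k$ is an integer.

For each group other than the filler, $z_{ik}/(a_ix_k)=\gamma_{ik}/\xi_k$ lies in $[1/F,F]$. For large entries this is Eq.(9), because $\xi_k=F\omega$. For the other entries, both $\gamma_{ik}$ and $\xi_k$ lie in $[1/F,1]$.

Consequently, the number $n_k'$ of instances placed so far in cluster $k$ satisfies $|n_k'-n'x_k|\le n'x_k/H$. Complete the cluster with $nx_k-n_k'$ fillers. Since $n-n'\ge2n'$, the filler ratio $(nx_k-n_k')/((n-n')x_k)$ is within $1/(2H)$ of 1. So it also lies in $[1/F,F]$, and the partition has fairness at least $1/F$. ∎

## C Proof of Theorem 4

We use the fact that Max Cut is NP-complete on cubic graphs [11]. Take a cubic graph on the vertices $1,\dots,c$, and let $\mathbf d=(d_1,\dots,d_c)$ be the sequence of Lemma 1 with $h=c$. There will be one cluster per vertex. Two families of groups will nearly fix the cluster sizes, and a third will orient the edges.

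**Construction.** Fix a sufficiently large absolute integer constant $C$. Let $P=c^C$ and $W=P^C$. Let $J$ be a power of 4 in $[W^C,4W^C]$, so that $J'=(2J+1)/3$ is an integer. Exponents written $O(1)$ do not depend on $C$, and $o(1)$ denotes a quantity of absolute value at most $W^{O(1)}/J$. Put

$$t'=W(d_c-d_1)+3c,\qquad E_0=8c^2t',\qquad U=10^4E_0.$$

- *Ladder groups:* $U$ groups of each of the sizes $c,2c,4c,\dots,Jc$.
- *Pin groups:* for each $1\le j<c$, there are $W(d_{j+1}-d_j)$ groups of size $cJ'+c-j$.
- *Edge groups:* for each edge $uv$ with $u<v$, and each sign $\pm$, there is one group $i$, whose size is defined next.

For an edge group, set

$$\tau_i=P\pm\frac1{d_v-d_u},\qquad\mathbf w_i=P\mathbf d\pm\frac{\mathbf d-d_u\mathbf 1}{d_v-d_u}.$$

Let $n_0$ be the total size of the ladder and pin groups. Choose $a_i$ within $c$ of $n_0\tau_i/W$, subject to $a_i\equiv\sum_k\lfloor w_{ik}\rfloor-1\pmod c$.

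There are $t'$ groups outside the ladder, and $J\le n\le c^{O(1)}WJ$. So the instance has polynomial size. Let $\Lambda=W+\sum_i\tau_i\in[W,2W]$ and $\zeta=cJ'/n$. Then

$$\frac1{c^{O(1)}W}\le\zeta\le\frac1U\le\frac1W.$$

The ladder sizes satisfy $\sum a_i^2=cJ'\sum a_i$, and $n_0/n=W/\Lambda+o(1)$. Therefore

$$\eta_i=\zeta+o(1)\ \text{(pins)},\qquad\eta_i=\frac{\tau_i}\Lambda+o(1)\ \text{(edges)},\qquad\sum_{\text{ladder, pins}}\eta_i^2=\frac{\zeta W}\Lambda+o(1).\tag{10}$$

In particular, $\|\boldsymbol\eta\|^2\le\zeta+3c(P+1)^2/W^2+o(1)\le\frac32\zeta$.

For any partition, let $\mathbf r_k=\mathbf z_k-s_k\boldsymbol\eta$ and $Q=\sum_k\|\mathbf r_k\|^2\le E$. Fix a minimizer of $R$, or equivalently of $E$.

**Step 1: the cluster sizes are nearly equal.** List the instances group by group and deal them cyclically to the clusters. This splits each ladder group evenly, and it gives $\|\mathbf r_k\|\le\sqrt{t'}+1$ and $x_k\ge1/(2c)$. Hence the minimizer has $E\le E_0$, and so $\|\mathbf r_k\|^2\le E_0x_k$.

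Each ladder size occurs $U$ times. Thus each of $cx_k,2cx_k,4cx_k,\dots,Jcx_k$ is within $1/100$ of an integer. Doubling a number doubles its distance to $\mathbb Z$ whenever that distance is at most $1/4$. It follows that $cx_k$ is within $1/(100J)$ of an integer.

Suppose this integer were 0. A group of size $Jc$ would give $(Jcx_k)^2\le E_0x_k$. Since $x_k\ge1/n$, this would imply $J^2c^2\le E_0n\le W^{O(1)}J$, which is false. So the $c$ nearest integers are positive. They sum to $c$, and hence all equal 1. Thus

$$|s_k-n/c|\le\frac n{100cJ}\le W^{O(1)}.\tag{11}$$

By Eq.(2), any partition with $Q\le W^{O(1)}$ and all $|s_k-n/c|\le W^{O(1)}$ satisfies

$$E=cQ+o(1).\tag{12}$$

This covers all the partitions compared below.

**Step 2: the ladder and pin groups are fixed.** Moving a member of group $i$ from cluster $k$ to cluster $l$ subtracts $\mathbf e_i-\boldsymbol\eta$ from $\mathbf r_k$ and adds it to $\mathbf r_l$. By Eq.(12), such a move decreases $Q$ by at most $o(1)$. So whenever $z_{ik}\ge1$,

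$$z_{ik}-z_{il}\le1-2\eta_i+\|\boldsymbol\eta\|^2+\eta_i(s_k-s_l)+\langle\mathbf r_k-\mathbf r_l,\boldsymbol\eta\rangle+o(1).\tag{13}$$

A ladder or pin group has $a_i\le cJ$, so Eq.(11) gives $\eta_i|s_k-s_l|\le0.02$. The inner product is at most $\sqrt{2E_0}\sqrt{1.5/U}<0.02$. Hence the right side of Eq.(13) is less than 2. Each ladder group is therefore split evenly, and each pin group has $J'$ or $J'+1$ members in every cluster.

Put $\chi_k=\zeta s_k+\langle\mathbf r_k,\boldsymbol\eta\rangle$. If a pin group has $z_{ik}=z_{il}+1$, then Eq.(13) gives $\chi_k-\chi_l\ge\zeta/2-o(1)>0$. Number the clusters in nondecreasing order of $\chi_k$. A pin group of size $cJ'+c-j$ then has its extra members exactly in clusters $j+1,\dots,c$. In total, cluster $k$ receives $W(d_k-d_1)$ extra members.

Call a partition *regular* if it distributes the ladder and pin groups in this way.

**Step 3: each edge group has two options.** Let $\boldsymbol\Pi$ be the orthogonal projection of $\mathbb R^c$ onto $\mathbf 1^\perp$. Write $\mathbf n_i=(z_{i1},\dots,z_{ic})$ and $\mathbf s=(s_1,\dots,s_c)$. For the edge groups, define

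$$\boldsymbol\rho_i=\boldsymbol\Pi(\mathbf n_i-\tau_i\mathbf d)=\boldsymbol\Pi(\mathbf n_i-\mathbf w_i),\qquad\mathbf g=\sum_i\boldsymbol\rho_i.$$

A regular partition has $\boldsymbol\Pi\mathbf s=\Lambda\boldsymbol\Pi\mathbf d+\mathbf g$. Group $i$ contributes $\|\boldsymbol\Pi\mathbf n_i-\eta_i\boldsymbol\Pi\mathbf s\|^2$ to $Q$, so by Step 1 the minimizer has all $\|\boldsymbol\rho_i\|\le W^{O(1)}$. We consider only regular partitions with this property.

By Eq.(10), the ladder and pin groups contribute a constant plus

$$-2\zeta W\langle\boldsymbol\Pi\mathbf d,\boldsymbol\Pi\mathbf s\rangle+\frac{\zeta W}\Lambda\|\boldsymbol\Pi\mathbf s\|^2+o(1).$$

Completing the square and adding the edge groups gives

$$Q=Q_0+\frac{\zeta W}\Lambda\|\mathbf g\|^2+\sum_i\left\|\boldsymbol\rho_i-\frac{\tau_i}\Lambda\mathbf g\right\|^2+o(1),\tag{14}$$

where $Q_0$ does not depend on the partition.

We now minimize $\|\boldsymbol\rho_i\|^2$ for a group of the edge $uv$. Subtract an integer multiple of $\mathbf 1$ from $\mathbf n_i$ to obtain a vector $\mathbf n$ with sum $\sum_k\lfloor w_{ik}\rfloor-1$. Up to an additive constant, $\|\boldsymbol\rho_i\|^2$ equals $\|\mathbf n-\mathbf w_i+\frac12\mathbf 1\|^2$.

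By Lemma 1, $w_{ik}$ is an integer exactly when $k\in\{u,v\}$. At these two coordinates, the best integers are $w_{ik}$ and $w_{ik}-1$. At any other coordinate, the best integer is $\lfloor w_{ik}\rfloor$. Every other choice costs at least $2/(d_v-d_u)\ge1/(2c^4)$ more. Given the sum of $\mathbf n$, there are thus exactly two optimal vectors,

$$\lfloor\mathbf w_i\rfloor-\mathbf e_u\qquad\text{and}\qquad\lfloor\mathbf w_i\rfloor-\mathbf e_v.$$

Both give $\|\boldsymbol\rho_i\|^2\le c/4$. Both correspond to nonnegative counts, because $a_i\ge J$ and $|w_{ik}|\le P^{O(1)}$.

Call a regular partition *tight* if every edge group uses one of its two options. By Eq.(14),

$$Q=Q_0+(1+\epsilon)\sum_i\|\boldsymbol\rho_i\|^2+o(1)\qquad\text{with }|\epsilon|\le P^{O(1)}/W.$$

The sum takes one value, at most $c^2$, on all tight partitions. It is larger by at least $1/(2c^4)$ on the others. Hence the minimizer is tight.

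**Step 4: reading off the cut.** For $k\ne u,v$, the fractional parts of $w_{ik}$ for the two groups of the edge $uv$ sum to 1. So their vectors $\mathbf n-\mathbf w_i+\frac12\mathbf 1$ cancel outside $\{u,v\}$. On $\{u,v\}$, each equals $\pm\frac12(\mathbf e_u-\mathbf e_v)$. A tight partition therefore has

$$\mathbf g=\sum_{uv}\sigma_{uv}(\mathbf e_u-\mathbf e_v),\qquad\sigma_{uv}\in\{-1,0,1\},$$

and every choice of the $\sigma_{uv}$ occurs.

Since $\|\sum_i\tau_i\boldsymbol\rho_i-P\mathbf g\|\le c^{O(1)}$ and $\zeta W\le1$, Eqs.(12) and (14) give a constant $Q_1$ such that all tight partitions satisfy

$$\left|\Lambda\left(E/c-Q_1\right)+2P\|\mathbf g\|^2\right|\le c^{O(1)}<P/4.\tag{15}$$

Let $E_1$ be the value of $E$ at one tight partition with all $\sigma_{uv}=0$. It is computable in polynomial time. Since $\|\mathbf g\|^2$ is an integer, Eq.(15) shows that for every integer $\kappa$,

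$$\min E\le E_1-\frac{cP(2\kappa-1)}\Lambda\iff\max_\sigma\|\mathbf g\|^2\ge\kappa.\tag{16}$$

By convexity, the maximum is attained with all $\sigma_{uv}=\pm1$, that is, at an orientation of the graph. Then $g_v^2=9$ at sources and sinks, and $g_v^2=1$ elsewhere. The sources and sinks induce a bipartite subgraph. Conversely, the two sides of any induced bipartite subgraph can be made sources and sinks. Thus $\max\|\mathbf g\|^2=9c-8b$, where $b$ is the least number of vertices whose deletion leaves a bipartite graph.

In a cubic graph, $b$ equals the least number of edges left uncut by a cut. In one direction, delete an endpoint of each uncut edge. In the other, reinsert the deleted vertices one at a time, each on a side that contains at most one of its neighbors. Hence $b=3c/2-\mathrm{maxcut}$, and

$$\max_\sigma\|\mathbf g\|^2=8\,\mathrm{maxcut}-3c.$$

Since $E=nR-\|\mathbf a\|^2$, Eq.(16) reduces Max Cut on cubic graphs to the problem in Theorem 4. ∎
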